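# One Size Fits All Tails: Instance-Optimal Differentially Private Gradient Aggregation via Span-Aware Clipping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each step of differentially private stochastic gradient descent (DPSGD) releases a noisy sum of clipped gradients. Many rules have been proposed for clipping heavy-tailed gradients, but it is not known how well the best private rule can do on a given set of gradients. We determine this up to a factor $O(\log d)$ in dimension $d$, for every dataset. The benchmark is the best $(\varepsilon,\delta)$-private mechanism designed for that dataset, evaluated on its rotated resamplings. We show that the benchmark is governed by the sums of robustly linearly independent subsets of the data. We then give one polynomial-time mechanism, Span-Aware Clipping, that is within $O(\log d)$ of the benchmark on all datasets at once. It needs no public data and no assumption on tails, spectrum or convexity. It is therefore nearly minimax for every tail condition stated in an unknown orthonormal frame. In contrast, norm clipping with any number of thresholds can lose a factor $\widetilde\Omega(d^{1/4})$, and so can every bound computed from norms and covariance.

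## 1 Introduction

DPSGD [1] protects training data by clipping per-sample gradients, summing them and adding Gaussian noise. Clipping causes bias, and the noise grows with the clipping threshold. This conflict is most severe for heavy-tailed gradients, where a few large records carry much of the sum.

Many clipping rules address the conflict [9, 19, 21, 35]. Our starting point is DC-DPSGD of Sha et al. [29]. It uses the *directions* of the gradients to divide them into a body and a tail, and gives each part its own threshold. That proposal raises a question which upper bounds for particular rules cannot answer. *Given a set of gradients, which of them form the tail, and how small an error could a mechanism tailored to this set achieve?*

Existing optimality results cover special situations. For scalars, a private quantile is essentially the right threshold [2, 13]. For vectors, the estimator of [20] is instance-optimal with a ratio of order $\sqrt d$, which is unavoidable for its benchmark. Polylogarithmic ratios are known when the set of possible vectors is public [25, 26]. When the geometry is private, results concern Gaussian-type models [12, 18] or data with a large spectral gap [30, 32].

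A general answer faces two challenges. First, the lower bound must apply to an arbitrary configuration of points, whereas fingerprinting arguments choose their own distribution. Second, the mechanism must adapt to the geometry of the data even when there are too few records to release that geometry.

We address the first challenge with a symmetry argument. If a record is far from the span of the others, a mechanism that does not know the frame cannot imitate its presence. We address the second by clipping to an ellipsoid that is fitted to the data and never released. The two sides meet because what the ellipsoid discards is a mixture of exactly the sets that the lower bound shows to be hard. Our contributions are as follows.

- We define the *exposure* $\Psi(X)$ of a dataset and prove that the best tailored mechanism has error $\mathrm{Opt}(X)$ satisfying
$$\tfrac18\Psi(X)\le \mathrm{Opt}(X)\le O(\log d)\,\Psi(X).$$
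In the parameter range of Assumption 2.3, nothing is lost in $n$, $\varepsilon$, $\delta$ or the tails (Theorem 3.2 and Corollary 4.4).
- We give a polynomial-time mechanism that attains the upper bound without being tailored, up to a negligible additive term (Theorems 4.3 and 4.6). To our knowledge, it is the first private estimator of a high-dimensional sum that has a logarithmic competitive ratio on arbitrary data of unknown geometry.
- We show that norms and covariance do not determine the optimal error (Proposition 3.3), and derive guarantees for training with sub-Weibull gradients (Section 5).

## 2 Preliminaries

### 2.1 Differentially Private Gradient Sums

A dataset is $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. In DPSGD, $x_i$ is the gradient of the $i$-th loss at the current iterate. For $A\subseteq[n]$ put $s(A)=\sum_{i\in A}x_i$. The target is $s(X)=s([n])$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for absolute constants.

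A mechanism $M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\mathbb P(M(X)\in E)\le e^\varepsilon\mathbb P(M(X')\in E)+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one record.

### 2.2 The Tailored Benchmark

**Definition 2.1 (Resampling).** Put $x_0=0$. A *resampling* of $X$ is a random dataset $Y=(x_{\pi(1)},\dots,x_{\pi(n)})$, where $\pi:[n]\to\{0,\dots,n\}$ is a random map with $\mathbb E|\pi^{-1}(i)|\le1$ for every $i\ge1$.

Examples are $X$ itself, its subsets padded with zeros, and bootstrap samples. Resampling never makes tails heavier: for every $\phi\ge0$ with $\phi(0)=0$,
$$\mathbb E\sum_j\phi(y_j)\le\sum_i\phi(x_i).\tag{1}$$

**Definition 2.2 (Tailored benchmark).** Let $U$ range over orthogonal matrices, acting on each record, and let $Y$ range over resamplings of $X$. Define
$$\mathrm{Risk}(M,X)=\sup_{U,Y}\mathbb E\|M(UY)-Us(Y)\|,\qquad \mathrm{Opt}(X)=\inf_{M\ (\varepsilon,\delta)\text{-DP}}\mathrm{Risk}(M,X).$$

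The competitor in $\mathrm{Opt}(X)$ may be computationally unbounded. It knows every norm and inner product in $X$, and hence the tail index, the spectrum and any cluster structure. It lacks only the frame and the multiplicities of the records.

### 2.3 Assumptions

We make no assumption on the shape of the data. Put
$$\Lambda=\log(1/\delta),\qquad g=\lfloor\Lambda/(2\varepsilon)\rfloor,\qquad D=d/(64\Lambda).$$

**Assumption 2.3.** Throughout, $0<\varepsilon\le1$, $\ \delta\le1/(25n^2)$, $\ n\ge\Lambda/\varepsilon$, and $64\Lambda\le d\le1/\delta$.

It follows that $\Lambda>3$, $d>200$, $D\ge1$ and $\Lambda/(4\varepsilon)\le g\le n$.

Our mechanism also receives a crude norm bound $R$ and a resolution $r$ with $1\le R/r\le2^{1/\delta-2}$. Its error does not depend on $R$, and $r$ enters only additively.

## 3 Motivation and Rationale

We first identify an error that every mechanism must incur. We then show that the usual descriptions of a tail miss it. Full proofs are in the appendices.

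### 3.1 What Every Mechanism Must Pay

For $A\subseteq[n]$ let
$$\operatorname{sep}(A)=\min_{i\in A}\operatorname{dist}\big(x_i,\operatorname{span}\{x_j:j\in A\setminus\{i\}\}\big),\qquad \psi(A)=\min\big\{\|s(A)\|,\ \sqrt D\operatorname{sep}(A)\big\},$$
with $\operatorname{sep}(\emptyset)=\infty$. Passing to a subset cannot decrease $\operatorname{sep}$. A linearly dependent family has $\psi=0$, and $\psi(\{i\})=\|x_i\|$.

**Definition 3.1 (Exposure).** A random set $A\subseteq[n]$ is *admissible* if $|A|\le n/g$ always and $\mathbb P(i\in A)\le1/g$ for all $i$. The exposure of $X$ is
$$\Psi(X)=g\cdot\max_{A\text{ admissible}}\mathbb E\,\psi(A).$$

Thus $\Psi(X)$ is the best total score of $g$ disjoint sets, in the fractional sense. Using only singletons would give the sum of the $g$ largest norms, the familiar scalar answer. Larger sets account for the dimension.

**Theorem 3.2 (Lower Bound for Every Dataset).** *Every $X$ has a resampling $Y$ such that, for an independent uniformly random orthogonal $U$, every $(\varepsilon,\delta)$-DP mechanism satisfies*
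$$\mathbb E\|M(UY)-Us(Y)\|\ge\Psi(X)/8 .$$
*Hence $\mathrm{Opt}(X)\ge\Psi(X)/8$. The same holds with $\Psi(X)/(8g)$ for a fixed subset $Y$ of $X$, padded with zeros.*

*Proof Sketch.* Expand the output in a well-separated set of records. Accuracy forces some coefficient to be at least $1/2$. If that record is removed, the output has a uniformly random direction outside the span of the rest, so such a coefficient has probability at most $\delta$. Group privacy transfers this bound across $g$ copies of the record. See Appendix B. □

### 3.2 Motivation: Norms and Covariance Do Not Locate the Tail

Let $k=\lfloor\sqrt D\rfloor$ and $n\ge2gk$, and let $e_0,\dots,e_k$ be orthonormal. Consider two datasets, padded with zeros:

- $X^\circ$ has $gk$ copies of $e_0$ and $g$ copies of each of $e_1,\dots,e_k$.
- $X^\bullet$ has $g$ copies of each of $(e_0\pm e_i)/\sqrt2$, for $1\le i\le k$.

They have the same norms and the same second-moment matrix. Their symmetric convex hulls agree up to a factor $\sqrt2$.

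**Proposition 3.3 (Separations).**

1. *$\Psi(X^\circ)\le g\sqrt{k+1}$, whereas $\Psi(X^\bullet)\ge gk/\sqrt2$.*
2. *Suppose a rule divides the records into groups in any way, clips each group to its own norm threshold, and adds isotropic Gaussian noise with standard deviation at least $\sqrt\Lambda/\varepsilon$ times the largest threshold. Its expected error on $X^\circ$ is at least $gk/2$.*
3. *A mechanism that knows $e_0,\dots,e_k$ can achieve error $O(g\sqrt k)$ on every resampling of $X^\bullet$.*

Each of these gaps is of order $\sqrt k\approx D^{1/4}$. The first two show that an optimal rule must look beyond norms and covariance. The third, with Theorem 3.2, shows that no single mechanism could compete with the benchmark if the rotation were dropped.

## 4 Span-Aware Clipping

### 4.1 Idea: Let the Records Cover for One Another

A large gradient is safe to keep if enough other gradients span its direction, because their presence lets us add noise along that direction. We therefore let the records outside an ellipsoid stretch it, against a restoring force. Put
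$$\kappa=\log(3d^2),\qquad m=\frac{64\Lambda}{\varepsilon},\qquad \sigma=\frac{96\kappa\sqrt\Lambda}{\varepsilon},\qquad J=\lceil\log_2(8\sqrt d)\rceil .$$
Assumption 2.3 gives
$$128g\le m\le256g,\qquad 4\le\kappa\le3\Lambda,\qquad J\le2\log d\le\min\{\kappa,2\Lambda\},\qquad \sigma\sqrt\Lambda=\tfrac32m\kappa.\tag{2}$$

**Definition 4.1 (Balanced ellipsoid).** For $\Sigma\succ0$ and $x_i\ne0$ let
$$q_i=x_i^\top\Sigma^{-1}x_i,\qquad u_i=\Sigma^{-1/2}x_i/\sqrt{q_i},\qquad p_i=\min\{1,\max\{0,\log q_i\}\}.$$
Zero records have $p_i=0$ and are omitted from sums. We call $p_i$ the *tail score*. The matrix $\Sigma$ is *balanced* for $X$ if
$$G:=m\log\Sigma-\sum_ip_iu_iu_i^\top\quad\text{satisfies}\quad\|G\|_F\le1.\tag{3}$$

### 4.2 Overview

Span-Aware Clipping (SAC) finds a rough scale, clips to balanced ellipsoids at $J$ nearby scales, and merges the results.

> **Algorithm 1: Span-Aware Clipping**
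>
> **Step 1: Rough scale.** Replace records of norm above $R$ by $0$. For $0\le l\le\lceil\log_2(R/r)\rceil$, let $N_l$ count the records of norm above $2^lr$. Set $N_{-1}=\infty$ and
> $$\mathrm{cost}(l)=\max\{0,\ N_l-13\Lambda/\varepsilon,\ 13\Lambda/\varepsilon-N_{l-1}\}.$$
> Among the $l$ of cost at most $12\Lambda/\varepsilon$, draw one with probability proportional to $e^{-\varepsilon\,\mathrm{cost}(l)/4}$. Set $c=2^lr$. Replace records of norm above $c$ by $0$, and call the result $\bar X$.
>
> **Step 2: Clip and perturb.** For $j=1,\dots,J$, set $\tau_j=2^jc/\sqrt d$. Compute a balanced $\Sigma_j$ for $\bar X/\tau_j$, with tail scores $p_{ij}$. Independently draw
> $$y_j\sim\mathcal N\Big(\sum_i(1-p_{ij}^2)\,\bar x_i,\ \sigma^2\tau_j^2\,\Sigma_j\Big).$$
>
> **Step 3: Merge.** Set $b_j=\sqrt D\,\tau_j/3$, and let $\mathbb B_j$ be the ball with center $y_j$ and radius $100m\kappa b_j$. Starting from $\hat s_0=0$, let $\hat s_j$ be the projection of $\hat s_{j-1}$ onto $\mathbb B_j$.
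>
> **Output:** $\hat s_J$.

Neither the ellipsoids nor the tail scores are released. Running times below count real arithmetic operations and eigendecompositions.

### 4.3 Tail Identification

The next theorem connects the algorithm to the lower bound.

**Theorem 4.2 (The Tail Is a Mixture of Separated Sets).** *Suppose $\|x_i\|\le\sqrt d$ for all $i$. A balanced matrix exists and can be found in $O(n^2\kappa^{3/2})$ gradient steps. For any balanced matrix and any numbers $0\le a_i\le p_i/(4m\kappa)$, there is a random set $A$ such that $\mathbb P(i\in A)=a_i$ for all $i$ and $\operatorname{sep}(A)\ge1/3$ always.*

*Proof Sketch.* Condition (3) is approximate stationarity of a geodesically strongly convex function. It implies $\sum_ip_iu_iu_i^\top\preceq m\kappa I$, so the tail directions are spread out. A determinantal sample of them is well separated after a deletion step. See Appendix C. □

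### 4.4 Instance-Optimal Guarantees

**Theorem 4.3 (Accuracy).** *For every $X$ whose records have norm at most $R$,*
$$\mathbb E\|\mathrm{SAC}(X)-s(X)\|\le C\log d\cdot\big(\Psi(X)+gr\big).$$

*Proof Sketch.* Once $b_j>2\Psi(X)/g$, the sets of Theorem 4.2 must have small sums on average, since otherwise they would certify a larger exposure. This bounds both the bias and the growth of the ellipsoid. Step 3 loses only a constant factor against the first such scale. See Appendix D. □

**Corollary 4.4 (Instance Optimality).** *For every $X$,*
$$\Psi(X)/8\le\mathrm{Opt}(X)\le C\log d\cdot\Psi(X).$$
*If the records have norm at most $R$, then $\mathrm{Risk}(\mathrm{SAC},X)\le C\log d\cdot(\mathrm{Opt}(X)+gr)$.*

If the competitor is tested only on rotated *subsets* of $X$, the last sentence of Theorem 3.2 gives the ratio $O(g\log d)$. This is still polylogarithmic for constant $\varepsilon$.

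Next let $\Phi$ be any family of measurable functions $\phi:\mathbb R^d\to[0,\infty]$ with $\phi(0)=0$. Let $\mathcal C_\Phi$ consist of the rotations of all random datasets that have norms at most $R$ and satisfy $\frac1n\sum_i\mathbb E\phi(x_i)\le1$ for every $\phi\in\Phi$. Records may be dependent. This format covers sub-Weibull tails in any norm, directional moments, and arbitrary supports containing $0$.

**Corollary 4.5 (All Tail Conditions at Once).** *For every $\Phi$,*
$$\sup_{X\in\mathcal C_\Phi}\mathbb E\|\mathrm{SAC}(X)-s(X)\|\le C\log d\,\Big(\inf_{M\ (\varepsilon,\delta)\text{-DP}}\ \sup_{X\in\mathcal C_\Phi}\mathbb E\|M(X)-s(X)\|+gr\Big).$$

### 4.5 Privacy Analysis

**Theorem 4.6 (Privacy Guarantee).** *SAC is $(\varepsilon,\delta)$-DP on all inputs.*

*Proof Sketch.* Changing one record can change every tail score. Strong convexity nevertheless shows that the ellipsoid moves by at most $4/m$ in the affine-invariant metric, and that the score vector moves by at most $2/\sqrt m$ in $\ell_2$. The weighted sum then moves by $O(\sqrt\kappa)$ in the norm of the ellipsoid. These bounds control the Rényi divergence between the two Gaussians. See Appendix E. □

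## 5 Application to Training with Sub-Weibull Gradients

Let $L_S(w)=\frac1n\sum_i\ell(w,z_i)$ be $\beta$-smooth, with $L_S(w_1)-\inf L_S\le\Delta$ and per-sample gradient norms at most $R$. Let $X_t$ be the dataset of gradients at $w_t$. Consider the iteration
$$v_t=\mathrm{SAC}(X_t)/n,\qquad w_{t+1}=w_t-\eta\,v_t/\|v_t\|,\qquad\eta=\sqrt{2\Delta/(\beta T)},$$
with no move if $v_t=0$. Each call uses $\varepsilon_0=\varepsilon/\sqrt{8T\log(2/\delta)}$ and $\delta_0=\delta/(2T)$, which we require to satisfy Assumption 2.3. Write $\Psi_0$ and $g_0$ for the corresponding quantities.

**Corollary 5.1 (Convergence).** *The iterates are jointly $(\varepsilon,\delta)$-DP, and*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L_S(w_t)\|\le\sqrt{\frac{2\beta\Delta}T}+\frac{C\log d}{nT}\sum_{t=1}^T\big(\mathbb E\Psi_0(X_t)+g_0r\big).$$

Sub-Weibull gradient noise and a bounded mean gradient, as assumed in [29], make the gradient norms sub-Weibull. In that case the exposure can be bounded explicitly.

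**Proposition 5.2 (Body, Clustered Tail and Isolated Tail).** *Suppose $\frac1n\sum_i\exp((\|x_i\|/K)^{1/\theta})\le2$, and that $[n]$ splits into two parts $I_1,I_2$ such that:*

- *the records in $I_1$ lie within distance $c_0$ of a subspace of dimension $k$;*
- *$\|s(B)\|^2\le2\sum_{i\in B}\|x_i\|^2$ for every $B\subseteq I_2$.*

*Then*
$$\frac{\Psi(X)}n\le C\left(c_0\frac{\sqrt{d\Lambda}}{n\varepsilon}+K\log^\theta(2n)\frac{k\Lambda}{n\varepsilon}+K\sqrt{\frac{\Gamma(2\theta+1)\Lambda}{n\varepsilon}}\right).$$

Only the body radius $c_0$ multiplies $\sqrt d$. SAC is told neither the subspace, the split, nor any of $c_0,k,K,\theta$.

## 6 Related Work

**Clipping and instance optimality.** Clipping rules for DPSGD rescale gradients [9, 35], split them into body and tail [29], or estimate a geometry from public data or earlier releases [19, 36]. Joseph and Kulesza [21] choose a single threshold from the alignment of the clipped vectors, and note that they do not prove their choice near-optimal. Instance-optimal private estimation is studied in [3, 13, 20]. Our benchmark combines the subset idea of [13] with competition against an estimator that knows the instance up to a symmetry [27]. Corollary 4.4 is a counterpart, for private geometry, of the characterization of Nikolov, Talwar and Zhang [25].

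**Unknown geometry.** Dagan et al. [12] obtain dimension-free rates for subgaussian data with known covariance, and a $d^{1/4}$ dependence for unknown diagonal covariance. Gaucher et al. [18] show that, for Gaussians on an unknown subspace, low dimension does not help until the sample nearly spans it. Theorem 3.2 expresses this phenomenon for arbitrary point sets. Its proof is a tracing argument in the spirit of [10], with the replication step of [31]. The methods of [30, 32] release a subspace and need a spectral gap.

**Tools from earlier work.** Gaussian noise shaped by an unreleased covariance is due to Brown et al. [7], with efficient versions in [8, 14]. Those works use a stability test and target Mahalanobis error with $n\gtrsim d$. Our ellipsoid is a regularized M-estimator of scatter, whose geodesic convexity is known [15, 33, 34]. Deriving sensitivity from strong convexity follows [11], and [28] on manifolds. Lemma A.3 is a form of restricted invertibility [6], proved with a determinantal process [22]. Step 3 is a variant of Lepski's method [23].

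## 7 Conclusion

For private summation, the tail of a dataset consists of the records that the others do not robustly span. Their exposure determines the best tailored error up to $O(\log d)$, and one efficient mechanism attains this error on every dataset.

Several limits remain. We do not know whether the factor $\log d$ is necessary, and our constants are large. The benchmark fixes the origin and allows dependent records, so translation structure or independence may permit smaller errors. The optimality claim concerns each gradient release. We do not claim that Corollary 5.1 is optimal for a whole training run.

## APPENDIX

## A Theoretical Tools

We use the following standard facts.

- **(T1) Group privacy [16].** If $M$ is $(\varepsilon,\delta)$-DP and $X,X'$ differ in at most $g$ records, then $\mathbb P(M(X)\in E)\le e^{g\varepsilon}\big(\mathbb P(M(X')\in E)+g\delta\big)$.
- **(T2) Selection and composition [16].** Sampling with probability proportional to $e^{-\varepsilon\,\mathrm{cost}/4}$ is $(\varepsilon/2,0)$-DP when the cost has sensitivity $1$. Privacy parameters add under adaptive composition. Moreover, $T$ adaptive $(\varepsilon_0,\delta_0)$-DP calls are $\big(\sqrt{2T\log(1/\delta')}\,\varepsilon_0+T\varepsilon_0(e^{\varepsilon_0}-1),\ T\delta_0+\delta'\big)$-DP.
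- **(T3) Rényi divergence [17, 24].** The divergence $\mathrm D_\alpha$ adds over independent coordinates. A bound $\mathrm D_\alpha\le\gamma$ on all neighbors implies $\big(\gamma+\frac{\log(1/\delta')}{\alpha-1},\delta'\big)$-DP. If $a=1+\alpha(e^\zeta-1)>0$, then
$$\mathrm D_\alpha\big(\mathcal N(\mu,1)\,\|\,\mathcal N(0,e^\zeta)\big)=\frac{\alpha\mu^2}{2a}+\frac{\alpha\zeta-\log a}{2(\alpha-1)}.$$
- **(T4) Spherical caps [4].** A uniform unit vector $\omega\in\mathbb R^N$, $N\ge2$, satisfies $\mathbb P(\omega_1\ge t)\le e^{-Nt^2/2}$ for $t\ge0$.
- **(T5) Gaussian Poincaré inequality.** If $\xi\sim\mathcal N(0,V)$, then $\operatorname{Var}\|\xi\|\le\|V\|$.

**Lemma A.1.** *(a) For every $I\subseteq[n]$, $\ \sum_{i\in I}\|x_i\|\le\max\{1,|I|/g\}\,\Psi(X)$.*

*(b) For every resampling $Y$ of $X$, $\ \mathbb E\Psi(Y)\le\Psi(X)$.*

*Proof.* (a) For each $i\in I$, take $A=\{i\}$ with probability $1/\max\{g,|I|\}$. Otherwise take $A=\emptyset$. This set is admissible.

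(b) Given $\pi$, draw an optimal admissible set $A$ for $Y$, and replace it by $\emptyset$ whenever its score is $0$. Its records are then linearly independent, so $\pi$ is injective and nonzero on $A$. Hence $\pi(A)$ has the same size and score in $X$. It is admissible because $\mathbb P(i\in\pi(A))\le\mathbb E|\pi^{-1}(i)|/g\le1/g$. □

The next lemma is classical; see [5, Chapter 6] for the underlying geometry.

**Lemma A.2.** *Let $\Sigma\succ0$, let $H$ be symmetric, and put $\Sigma_t=\Sigma^{1/2}e^{tH}\Sigma^{1/2}$ and $f(t)=\frac12\|\log\Sigma_t\|_F^2$. Then $f'(0)=\langle\log\Sigma,H\rangle$ and*
$$\|H\|_F^2\le f''(t)\le(1+\|\log\Sigma_t\|)\,\|H\|_F^2.$$

*Proof.* The matrix $V_t=e^{tH/2}\Sigma e^{tH/2}$ has the same eigenvalues $\lambda_a$ as $\Sigma_t$, and $\dot V_t=(HV_t+V_tH)/2$. So $f'(t)=\langle\log V_t,H\rangle$. Differentiating the matrix logarithm in an eigenbasis of $V_t$ gives
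$$f''(t)=\sum_{a,b}H_{ab}^2\,\frac{\lambda_a+\lambda_b}2\cdot\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}=\sum_{a,b}H_{ab}^2\,z_{ab}\coth z_{ab},$$
where $z_{ab}=\frac12\log(\lambda_a/\lambda_b)$ and equal eigenvalues are handled by continuity. Finally, $1\le z\coth z\le1+|z|$. □

**Lemma A.3.** *Let $u_i$ be unit vectors and let $\omega_i\ge0$ satisfy $\sum_i\omega_iu_iu_i^\top\preceq I$. For any $0\le a_i\le\omega_i/4$ there is a random set $A$ with $\mathbb P(i\in A)=a_i$, in which every $u_i$ is at distance at least $1/2$ from the span of the others.*

*Proof.* Draw $Z\subseteq[n]$ with probability $P(Z)$ proportional to $\det(\langle u_i,u_j\rangle)_{i,j\in Z}\prod_{i\in Z}\omega_i$. The normalizing constant is $\det V$, where $V=I+\sum_i\omega_iu_iu_i^\top\preceq2I$. Therefore
$$\mathbb P(i\in Z)=\omega_i\,\partial_{\omega_i}\log\det V=\omega_i\,u_i^\top V^{-1}u_i\ge\omega_i/2.$$
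For $i\in Z$, let $d_i(Z)$ be the distance from $u_i$ to the span of the other vectors of $Z$. The base-times-height formula for Gram determinants gives $P(Z)=\omega_i\,d_i(Z)^2P(Z\setminus\{i\})$. Summing over $Z$ yields $\mathbb P(i\in Z,\ d_i(Z)<1/2)\le\omega_i/4$.

Delete all $i$ with $d_i(Z)<1/2$. The remaining set has the required separation, and contains $i$ with probability at least $\omega_i/4$. Independent further deletions bring these probabilities down to $a_i$. □

## B Lower Bounds

**Proof of Theorem 3.2.** Put $\bar M(Y)=U^\top M(UY)$ with $U$ uniformly random. This mechanism is $(\varepsilon,\delta)$-DP, and $\bar M(OY)$ has the law of $O\bar M(Y)$ for every orthogonal $O$. We bound its expected error from below.

*Step 1: a minimal subset.* Fix $A$ with $|A|\le n/g$ and $\psi(A)>0$. Choose $B\subseteq A$ of least cardinality such that $W:=\|s(B)\|\ge\psi(A)/2$. Put $\tau=\operatorname{sep}(B)$. Then the following hold.

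(i) $|B|\le\lceil d/2\rceil$. Indeed, $|A|\le d$ by linear independence, and one of the two halves of $A$ has a sum of norm at least $\|s(A)\|/2$.

(ii) $\langle x_i,s(B)\rangle>0$ for $i\in B$. Indeed, minimality gives $\|s(B)-x_i\|<\psi(A)/2\le W$.

(iii) $W\le\sqrt D\,\tau$. If $|B|=1$, then $W=\tau$. Otherwise minimality gives $W\le\|x_i\|+\|s(B)-x_i\|<\psi(A)\le\sqrt D\,\tau$.

*Step 2: accuracy forces a large coefficient.* Let $(x_i^*)_{i\in B}$ be the dual basis of $(x_i)_{i\in B}$ within their span. Then $\|x_i^*\|\le1/\tau$. Define
$$E_i=\{y:\ \|y\|\le2W,\ \langle y,x_i^*\rangle\ge1/2\}.$$
If $\|y-s(B)\|\le W/2$, then
$$W^2/2\le\langle y,s(B)\rangle=\sum_{i\in B}\langle y,x_i^*\rangle\langle x_i,s(B)\rangle .$$
By (ii), the numbers $\langle x_i,s(B)\rangle$ are positive, and they add up to $W^2$. Hence $y\in E_i$ for some $i\in B$.

*Step 3: privacy forbids it.* Let $g'\in\{1,g\}$. Let $Y_B$ consist of $g'$ copies of each record of $B$, padded with zeros. Let $Y_B^{-i}$ be $Y_B$ with the copies of $x_i$ replaced by zeros, and put $V_i=\operatorname{span}\{x_j:j\in B\setminus\{i\}\}$.

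The law of $y=\bar M(Y_B^{-i})/g'$ is invariant under orthogonal maps that fix $V_i$ pointwise. So the projection of $y$ onto $V_i^\perp$, when nonzero, has a uniform direction. By (i), $\dim V_i^\perp\ge d/2$. On $E_i$, that direction has cosine at least $\tau/(4W)$ with $x_i^*\in V_i^\perp$. By (T4) and (iii),
$$\mathbb P\big(\bar M(Y_B^{-i})/g'\in E_i\big)\le\exp\Big(-\frac{d\tau^2}{64W^2}\Big)\le e^{-d/(64D)}=\delta .$$
Since $e^{g\varepsilon}\le\delta^{-1/2}$, (T1) gives $\mathbb P(\bar M(Y_B)/g'\in E_i)\le2g\sqrt\delta$. The union over $i\in B$ has probability at most $2n\sqrt\delta\le2/5$. By Step 2,
$$\mathbb E\|\bar M(Y_B)-s(Y_B)\|\ge\tfrac35\cdot\tfrac12\,g'W\ge g'\psi(A)/8.\tag{4}$$

*Step 4: averaging.* Draw an optimal admissible $A$. Use $Y_B$ with $g'=g$, or the zero dataset if $\psi(A)=0$. Record $i$ has expected multiplicity at most $g\,\mathbb P(i\in A)\le1$, so this is a resampling. Averaging (4) gives $\Psi(X)/8$. For the last claim, take $g'=1$ and an outcome $A$ with $\psi(A)\ge\Psi(X)/g$. □

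**Proof of Proposition 3.3.** (1) A linearly independent subset of $X^\circ$ is orthonormal and has at most $k+1$ elements. In $X^\bullet$, choose a uniformly random copy of $(e_0+e_i)/\sqrt2$ for each $i$. This set is admissible, its separation is at least $1/\sqrt2$, and its sum has norm at least $k/\sqrt2$.

(2) Condition on the groups and thresholds. Since the noise is symmetric, the expected error is at least the norm of the bias and at least the expected norm of the noise. If all thresholds are below $1/2$, the bias along $e_0$ is at least $gk/2$. Otherwise the noise has expected norm at least $\sqrt{d\Lambda}/(4\varepsilon)\ge gk$.

(3) Project each record onto $\operatorname{span}\{e_0,\dots,e_k\}$, clip it to norm $1$, and apply the Gaussian mechanism in that span. The error is $O(\sqrt{k\Lambda}/\varepsilon)=O(g\sqrt k)$. □

## C Balanced Ellipsoids

**Lemma C.1.** *Suppose $\|x_i\|\le\sqrt d$ and $\Sigma$ is balanced. Put $Q=\sum_ip_i\,u_i^\top\Sigma u_i$. Then*
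$$\Sigma\succeq e^{-1/m}I,\qquad\sum_ip_iu_iu_i^\top\preceq m\kappa I,\qquad\|\Sigma\|\le e+\frac{2Q}m,\qquad\operatorname{tr}\Sigma\le2d+\frac{2Q}m .$$

*Proof.* By (3), $m\log\Sigma\succeq-I$, which is the first claim. With $\lambda=\|\Sigma\|$, (3) also gives
$$\sum_ip_iu_iu_i^\top\preceq(m\log\lambda+1)I.\tag{5}$$
Suppose $\lambda\ge e$, and let $v$ be a top unit eigenvector. Since $\lambda\langle u_i,v\rangle^2\le u_i^\top\Sigma u_i$, testing (3) against $v$ gives
$$\lambda(m\log\lambda-1)\le Q.\tag{6}$$
So $\lambda\le Q/(m-1)\le2Q/m$, which proves the third claim.

If $p_i>0$, then $q_i>1$ and $u_i^\top\Sigma u_i=\|x_i\|^2/q_i\le d$. The trace of (5) therefore gives $Q\le d\sum_ip_i\le d^2(m\log\lambda+1)$. Together with (6), this shows $\lambda\le2d^2$, a bound that also holds if $\lambda<e$. Now (5) gives the second claim.

Finally, $z-1\le z\log z$ for $z>0$. Hence
$$\operatorname{tr}\Sigma-d\le\operatorname{tr}(\Sigma\log\Sigma)=\frac{Q+\operatorname{tr}(\Sigma G)}m\le\frac{Q+\operatorname{tr}\Sigma}m,$$
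which gives the fourth claim. □

Let $\rho$ be the convex function with $\rho=0$ on $[-\infty,0]$ and $\rho'(z)=\min\{1,z\}$ for $z\ge0$. Define
$$F_X(\Sigma)=\frac m2\|\log\Sigma\|_F^2+\sum_i\rho\big(\log x_i^\top\Sigma^{-1}x_i\big).$$
Along the path $\Sigma_t$ of Lemma A.2,
$$\log x_i^\top\Sigma_t^{-1}x_i=\log q_i+\log u_i^\top e^{-tH}u_i.\tag{7}$$
The last term is the cumulant generating function of a random variable bounded by $\|H\|$. It is therefore convex and $\|H\|$-Lipschitz in $t$, with second derivative at most $\|H\|^2$ and derivative $-u_i^\top Hu_i$ at $0$. In particular, the derivative of $F_X(\Sigma_t)$ at $0$ is $\langle G,H\rangle$.

**Proof of Theorem 4.2.** *Computation.* Start at $\Sigma=I$, where $F_X\le n\kappa$. Whenever $F_X(\Sigma)\le n\kappa$, we have $\|\log\Sigma\|\le\sqrt{2n\kappa/m}$. For $\|H\|_F=1$ and $t\in[0,1]$ we also have $\|\log\Sigma_t\|\le\|\log\Sigma\|+1$. By Lemma A.2 and (7), the derivative of $F_X(\Sigma_t)$ is then Lipschitz on $[0,1]$ with constant
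$$\beta_0=2n+2m+\sqrt{2nm\kappa}.$$
While $\|G\|_F>1$, move to $\Sigma_t$ with $H=-G/\|G\|_F$ and $t=1/\beta_0$. Each move lowers $F_X\ge0$ by at least $1/(2\beta_0)$. Since $m\le64n$, the process stops within $2n\kappa\beta_0=O(n^2\kappa^{3/2})$ moves.

*Decomposition.* By Lemma C.1, Lemma A.3 applies with $\omega_i=p_i/(m\kappa)$. Every selected record has $q_i>1$ and equals $\sqrt{q_i}\,\Sigma^{1/2}u_i$. Since $\Sigma\succeq e^{-1/m}I$, its distance from the span of the other selected records is at least $e^{-1/(2m)}/2\ge1/3$. □

## D Accuracy of Span-Aware Clipping

**Lemma D.1 (One scale).** *Suppose $\|x_i\|\le\sqrt d\,\tau$ and $2\Psi(X)/g<b\le\sqrt D\,\tau/3$. If $\Sigma$ is balanced for $X/\tau$, then*
$$\Big\|\sum_ip_i^2x_i\Big\|\le13m\kappa b,\qquad\tau^2\|\Sigma\|\le3\tau^2+100\kappa b^2,\qquad\tau^2\operatorname{tr}\Sigma\le3d\tau^2+100\kappa b^2 .$$

*Proof.* By scaling, assume $\tau=1$.

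*Large records.* Let $I=\{i:\|x_i\|\ge b/2\}$. If $|I|\ge g$, Lemma A.1(a) would give $b/2\le\Psi(X)/g$, which is false. So $|I|<g$, and the same lemma gives
$$\sum_{i\in I}\|x_i\|\le\Psi(X)<gb/2.\tag{8}$$

*Small records.* Take $A$ from Theorem 4.2, with any allowed numbers $a_i$ that vanish on $I$. Scan $A$ in index order and cut it into blocks. Call a block *heavy* if some subset of it has a sum of norm at least $b/2$. Close the current block as soon as it is heavy or has $\lfloor n/g\rfloor$ elements. At most one block stays open.

A block without its last element is not heavy, and that element has norm below $b/2$. So every subset of a block has a sum of norm below $b$. Every signed sum over a block then has norm at most $2b$. Averaging its square over random signs gives $\sum_{i\in\text{block}}\|x_i\|^2\le4b^2$.

We claim that the expected number $\nu$ of heavy blocks is at most $1$. Suppose $\nu>1$. In each heavy block fix a *witness*, that is, a subset whose sum has norm at least $b/2$. Define a random set $B$ by
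$$\mathbb P(B=B_0)=\mathbb P(B_0\text{ is a witness})/\nu .$$
Witnesses are disjoint, so $\mathbb P(i\in B)\le a_i/\nu\le1/g$. Also $|B|\le n/g$, so $B$ is admissible. Since $\sqrt D\operatorname{sep}(B)\ge\sqrt D/3\ge b$, we always have $\psi(B)\ge b/2$. This gives $\Psi(X)\ge gb/2$, a contradiction.

The expected number of blocks of size $\lfloor n/g\rfloor$ is at most $\frac{n}{4m\kappa}\cdot\frac{2g}n\le1$. So the expected number of all blocks is at most $3$. Consequently
$$\Big\|\sum_ia_ix_i\Big\|\le\mathbb E\|s(A)\|\le3b,\qquad\sum_ia_i\|x_i\|^2\le12b^2.\tag{9}$$

*Bias.* Use (9) with $a_i=p_i^2/(4m\kappa)$ outside $I$, and add (8). This gives the first claim.

*Size of the ellipsoid.* If $p_i>0$, then $u_i^\top\Sigma u_i\le\min\{\|x_i\|^2,\|\Sigma\|\}\le\|x_i\|\,\|\Sigma\|^{1/2}$. Use (9) with $a_i=p_i/(4m\kappa)$ outside $I$, and (8) on $I$. We obtain
$$\frac{2Q}m\le96\kappa b^2+\frac gm\,b\,\|\Sigma\|^{1/2}\le97\kappa b^2+\frac{\|\Sigma\|}{256}.$$
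Substitute this into the last two bounds of Lemma C.1, use $\|\Sigma\|\le\operatorname{tr}\Sigma$ in the second, and rearrange. □

**Proof of Theorem 4.3.** *Step 1.* The least $l$ with $N_l\le13\Lambda/\varepsilon$ has cost $0$, so the draw is well defined. Every possible outcome has $N_l\le25\Lambda/\varepsilon\le100g$. By Lemma A.1(a),
$$\|s(X)-s(\bar X)\|\le100\,\Psi(X).\tag{10}$$
If $l\ge1$, then $N_{l-1}\ge\Lambda/\varepsilon\ge g$, and the same lemma gives $gc/2\le\Psi(X)$. So in all cases $gc\le2\Psi(X)+gr$. Condition on $c$ from now on.

*The first good scale.* Records of $\bar X$ have norm at most $c$, so $2\Psi(\bar X)/g\le2\sqrt D\,c<b_J$. Let $j_*$ be the least $j\ge1$ with $b_j>2\Psi(\bar X)/g$, and put $b=b_{j_*}$. Either $b=b_1\le c$, or $b\le4\Psi(\bar X)/g$. Lemma A.1(b) gives $\Psi(\bar X)\le\Psi(X)$, so
$$gb\le4\Psi(X)+gr.\tag{11}$$

*Step 2.* Fix $j\ge j_*$, and let $\xi_j=y_j-\mathbb Ey_j$. Lemma D.1 applies to $\bar X$ with scale $\tau_j$ and this same $b$. Using (2) and $d\tau_j^2=576\Lambda b_j^2$, we get
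$$\|\mathbb Ey_j-s(\bar X)\|\le13m\kappa b_j,\qquad\mathbb E\|\xi_j\|\le\sigma\sqrt{2028\Lambda}\,b_j\le68m\kappa b_j .$$
By (T5),
$$\operatorname{Var}\|\xi_j\|\le\sigma^2(3\tau_j^2+100\kappa b^2)\le m^2\kappa^2\big(3888\,b_j^2/d+675\,b^2\big).$$
Let $\gamma_j$ be the distance from $s(\bar X)$ to $\mathbb B_j$. Then $\gamma_j\le(\|\xi_j\|-\mathbb E\|\xi_j\|-19m\kappa b_j)_+$. Since $(z-a)_+\le z^2/(4a)$ for $a>0$,
$$\mathbb E\gamma_j\le m\kappa\big(52\,b_j/d+9\,b^2/b_j\big).$$
We have $\sum_jb_j\le2^Jb_1\le16\sqrt d\,b$ and $\sum_{j\ge j_*}b/b_j\le2$. As $d>200$, it follows that $\sum_{j\ge j_*}\mathbb E\gamma_j\le80m\kappa b$.

*Step 3.* Since $\hat s_{j_*}\in\mathbb B_{j_*}$, we have $\|\hat s_{j_*}-s(\bar X)\|\le200m\kappa b+\gamma_{j_*}$. Projections onto balls are nonexpansive, so for $j>j_*$,
$$\|\hat s_j-s(\bar X)\|\le\|\hat s_{j-1}-s(\bar X)\|+\gamma_j .$$
Hence $\mathbb E\|\hat s_J-s(\bar X)\|\le280m\kappa b$. Combine this with $m\le256g$, (10) and (11). □

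**Proof of Corollary 4.4.** Exposure is rotation invariant. Theorem 4.3 and Lemma A.1(b) therefore give $\mathrm{Risk}(\mathrm{SAC},X)\le C\log d\,(\Psi(X)+gr)$. Theorem 3.2 gives $\Psi(X)\le8\,\mathrm{Opt}(X)$.

For the upper bound on $\mathrm{Opt}(X)$ with $X\ne0$, run SAC with $R=\max_i\|x_i\|$ and $r=R/g$. It is private by Theorem 4.6, and $gr\le\Psi(X)$ by Lemma A.1(a). For $X=0$, always output $0$. □

**Proof of Corollary 4.5.** Let $X\in\mathcal C_\Phi$. Conditionally on $X$, draw the resampling $Y$ of Theorem 3.2. This can be done measurably, because the construction makes only finitely many choices: a vertex of the polytope of admissible laws, and a subset of each $A$. By (1), $UY\in\mathcal C_\Phi$ for every fixed $U$. So the minimax risk is at least $\mathbb E\Psi(X)/8$. Now apply Theorem 4.3. □

## E Privacy Guarantee

**Lemma E.1 (Stability).** *Let $X,X'$ be neighbors with norms at most $\sqrt d$. Let $\Sigma,\Sigma'$ be balanced for them, with scores $p_i,p_i'$. Write $\Sigma'=\Sigma^{1/2}e^H\Sigma^{1/2}$, $\ v=\sum_i(1-p_i^2)x_i$ and $v'=\sum_i(1-p_i'^2)x_i'$. Then*
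$$\|H\|_F\le4/m,\qquad\|\Sigma^{-1/2}(v-v')\|\le12\sqrt\kappa .$$

*Proof.* Let the datasets differ at index $j$, and put $h=\|H\|_F$. Since $\rho$ is convex with a $1$-Lipschitz derivative,
$$\rho(z')\ge\rho(z)+\rho'(z)(z'-z)+\tfrac12\big(\rho'(z')-\rho'(z)\big)^2 .$$
Apply this to each record of $X$. By convexity in (7), the increment $z'-z$ for record $i$ is at least $-u_i^\top Hu_i$. Adding the lower bound of Lemma A.2 gives
$$F_X(\Sigma')-F_X(\Sigma)\ge\langle G,H\rangle+\frac m2h^2+\frac12\sum_{i\ne j}(p_i'-p_i)^2,$$
where $\langle G,H\rangle\ge-h$. The same bound holds with the two datasets exchanged, because the matrix that replaces $H$ has the eigenvalues of $-H$.

Add the two inequalities. On the left, everything cancels except the two increments of $\rho$ at index $j$, and each is at most $h$ by (7). Therefore $mh^2+\sum_{i\ne j}(p_i'-p_i)^2\le4h$, which implies
$$h\le4/m,\qquad\sum_{i\ne j}(p_i'-p_i)^2\le4/m.\tag{12}$$

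Next write $v-v'=w+w'$, where
$$w=\sum_{i\ne j}(p_i'-p_i)\,p_i\,x_i+(1-p_j^2)x_j,\qquad w'=\sum_{i\ne j}(p_i'-p_i)\,p_i'\,x_i-(1-p_j'^2)x_j'.$$
If $i\ne j$ and $p_i\ne p_i'$, then $\min\{q_i,q_i'\}<e$, so both are at most $e^{1+h}\le4$. For a unit vector $y$, Cauchy–Schwarz, (12) and Lemma C.1 give
$$\Big|\sum_{i\ne j}(p_i'-p_i)\,p_i\sqrt{q_i}\,\langle u_i,y\rangle\Big|\le2\sqrt{4/m}\,\sqrt{m\kappa}=4\sqrt\kappa .$$
Also $(1-p_j^2)\sqrt{q_j}\le\sqrt e\le\sqrt\kappa$. Hence $\|\Sigma^{-1/2}w\|\le5\sqrt\kappa$. By symmetry $\|\Sigma'^{-1/2}w'\|\le5\sqrt\kappa$. Since $\Sigma'\preceq e^h\Sigma$, the total is at most $5(1+e^{h/2})\sqrt\kappa\le12\sqrt\kappa$. □

**Proof of Theorem 4.6.** *Step 1.* The cost has sensitivity $1$, so the draw without the restriction on cost is $(\varepsilon/2,0)$-DP. There are at most $1/\delta$ candidates, and one has cost $0$. The excluded candidates therefore have total probability at most $\delta^{-1}e^{-3\Lambda}=\delta^2$. Hence the restricted draw is $(\varepsilon/2,3\delta^2)$-DP, and $3\delta^2\le\delta/2$.

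*Step 2.* Fix $c$. Truncation maps neighbors to neighbors, and the records of $\bar X/\tau_j$ have norm at most $\sqrt d$. By Lemma E.1, an affine change of variables turns the two laws of $y_j$ into
$$\mathcal N(\mu,I)\quad\text{and}\quad\mathcal N\big(0,\operatorname{diag}(e^{\zeta_1},\dots,e^{\zeta_d})\big),\qquad\|\mu\|\le12\sqrt\kappa/\sigma,\quad\|\zeta\|\le4/m .$$
Take $\alpha=m/8=8\Lambda/\varepsilon$. Then $|\alpha\zeta_a|\le1/2$, so $1+\alpha(e^{\zeta_a}-1)\ge1+\alpha\zeta_a\ge1/2$. Moreover $z-\log(1+z)\le z^2$ for $z\ge-1/2$. By (T3), the divergence of order $\alpha$ is at most $\alpha(\|\mu\|^2+\|\zeta\|^2)$. Summing over the $J$ scales and using (2) gives
$$J\alpha\Big(\frac{144\kappa}{\sigma^2}+\frac{16}{m^2}\Big)\le\frac\varepsilon8+\frac\varepsilon{16}\le\frac\varepsilon4 .$$
Also $\log(2/\delta)/(\alpha-1)\le\varepsilon/4$. So $(y_1,\dots,y_J)$ is $(\varepsilon/2,\delta/2)$-DP for every fixed $c$.

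Step 3 uses only $c$ and the $y_j$. Composition completes the proof. □

## F Training Guarantees

**Proof of Corollary 5.1.** Privacy follows from (T2) with $\delta'=\delta/2$. Smoothness gives
$$L_S(w_{t+1})\le L_S(w_t)-\eta\|\nabla L_S(w_t)\|+2\eta\|v_t-\nabla L_S(w_t)\|+\beta\eta^2/2 .$$
Sum over $t$, divide by $\eta T$, and apply Theorem 4.3 conditionally on each $w_t$. □

**Proof of Proposition 5.2.** Let $A$ be admissible, and put $A_1=A\cap I_1$ and $A_2=A\cap I_2$. Then $\psi(A)\le\psi(A_1)+\|s(A_2)\|$.

If $\operatorname{sep}(A_1)\le2c_0$, then $\psi(A_1)\le2\sqrt D\,c_0$. Otherwise let $(x_i^*)$ be the dual basis of $A_1$, and let $P$ be the projection onto the given subspace. The matrix $\Pi=\sum_{i\in A_1}x_ix_i^{*\top}$ is the orthogonal projection onto the span of $A_1$. Thus
$$|A_1|=\operatorname{tr}(P\Pi)+\sum_{i\in A_1}\langle(I-P)x_i,x_i^*\rangle\le k+|A_1|/2 .$$
So $|A_1|\le2k$. Every record has norm at most $K\log^\theta(2n)$, hence $\psi(A_1)\le2kK\log^\theta(2n)$ in this case.

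The fraction of records with norm above $t$ is at most $2e^{-(t/K)^{1/\theta}}$. Integrating gives $\sum_i\|x_i\|^2\le2n\,\Gamma(2\theta+1)K^2$. Therefore
$$\mathbb E\|s(A_2)\|\le\Big(\frac2g\sum_i\|x_i\|^2\Big)^{1/2}\le2K\sqrt{\Gamma(2\theta+1)\,n/g}.$$
Add the three bounds, multiply by $g/n$, and use $g\le\Lambda/(2\varepsilon)$. □
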